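# Long Steps in Fixed Point Iterations for Lipschitz Functions on an Interval

Claude

*Autonomous unpublished manuscript*

For $L\ge 1$ we identify the laws on $[0,1]$ for which the segmenting Mann iteration, with steps drawn independently from the law, converges almost surely to a fixed point for every $L$-Lipschitz self-map of a compact interval and every starting point. For $L>1$ we compute the supremum of the mean steps of these laws, which is asymptotic to $(1.810\ldots)/\sqrt L$. Among nonrandom step sequences $\{t_n\}$ that succeed for all such maps and starting points, the supremum of $\limsup t_n$ is only $\min\{1,(3L-1)/(L^2-1)\}$.

## 1. SEGMENTING MANN ITERATIONS WITH RANDOM STEPS

Fix $a<b$ and a continuous function $f$ that maps $[a,b]$ into itself. Given *steps* $t_n\in[0,1]$, the segmenting Mann iteration [13] is

$$x_1\in[a,b],\qquad x_{n+1}:=x_n+t_n\,g(x_n),\qquad\text{where } g(x):=f(x)-x. \tag{1}$$

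An affine change of variable shows that the choice of interval is immaterial. Throughout, $F$ is the set of fixed points of $f$, $L\ge1$, and $K:=L+1$.

Suppose that $\sum t_n=\infty$. D. Borwein and J. Borwein [2, Theorem 7] proved that (1) converges to a fixed point for every continuous $f$ if $t_n\to0$, and for every $L$-Lipschitz $f$ if $\limsup t_n<2/K$. For constant steps the bound $2/K$ cannot be improved [9]. We ask how long the steps can be when they are allowed to vary. The answer depends on whether they are prescribed or drawn at random. Prescribed steps are treated in Section 2.

Let $\mu$ be a Borel probability measure on $[0,1]$, with mean $\bar\mu$. We say that *the steps have law* $\mu$ if they are independent and each has distribution $\mu$. The function $f$ and the point $x_1$ are always nonrandom. Call $\mu$ *$L$-stable* if

$$\Lambda_\mu(\lambda):=\int\log|1-t\lambda|\,d\mu(t)<0\qquad\text{for } 0<\lambda\le K, \tag{2}$$

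the value $-\infty$ being allowed. This is the condition suggested by the linear maps $x\mapsto(1-\lambda)x$, and we shall see that nothing more is needed.

The difficulty is that $F$ may be complicated, a Cantor set for instance, and a long step may pass over many of its points. We therefore construct a substitute for the distance to a fixed point. It will be a lower envelope of weighted distances, and the first lemma supplies the weights.

**LEMMA 1.** *Let $z_1<r_1<z_2<\dots<r_{k-1}<z_k$. There are numbers $m_j\ge0$ with $\max_j m_j=1$ such that*

$$\max_{j\le i}\frac{m_j}{r_i-z_j}=\max_{j>i}\frac{m_j}{z_j-r_i}\qquad\text{for } 1\le i<k. \tag{3}$$

*Proof.* We may take $k\ge2$. For $m$ in the unit simplex of $\mathbb R^k$, write $A_i$ and $B_i$ for the left and right sides of (3). Put $s_i:=B_i-A_i$ for $1\le i<k$, and $s_0:=s_k:=0$. The sets

$$C_j:=\{m: s_{j-1}\ge0\ge s_j\},\qquad 1\le j\le k,$$

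are closed. We claim that each $m$ lies in some $C_j$ for which $m_j>0$.

Let $j$ be the first index with $s_j<0$, or let $j:=k$ if there is none. Then $m\in C_j$. Suppose that $m_j=0$. If $j=1$, then $A_1=0$ and so $s_1\ge0$. If $j=k$, then $B_{k-1}=0<A_{k-1}$ and so $s_{k-1}<0$. If $1<j<k$, then $A_j\le A_{j-1}$ and $B_j\ge B_{j-1}$, so $s_j\ge s_{j-1}\ge0$. Each case contradicts the choice of $j$, and the claim follows.

The Knaster–Kuratowski–Mazurkiewicz lemma [11] says that closed sets with this covering property have a common point. At such a point every $s_i$ vanishes. Now rescale $m$. ∎

Say that $z$ is *ahead of* $x$ if $(z-x)g(x)>0$.

**PROPOSITION 2.** *Let $f:[a,b]\to[a,b]$ be continuous. There is a Borel function $D:[a,b]\to[0,1]$, vanishing on $F$, with the following property. For each $x\notin F$ there is a fixed point $\zeta(x)$ ahead of $x$ such that*

$$D(x)\ge\frac{|x-\zeta(x)|}{b-a}\qquad\text{and}\qquad D(y)\le D(x)\,\frac{|y-\zeta(x)|}{|x-\zeta(x)|}\quad\text{for all } y\in[a,b]. \tag{4}$$

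*Proof.* Let $U:=[a,b]\setminus F$. Since $g(a)\ge0\ge g(b)$, the set $F_x$ of fixed points ahead of $x\in U$ is nonempty and compact. We first satisfy (4) for $x$ and $y$ in a nonempty finite set $S\subset U$.

Arrange $S$ in increasing order and divide it into maximal runs on which $g$ has constant sign. Choose a fixed point between each positive run and the negative run that follows it. Choose one to the left of $S$ if the first run is negative, and one to the right of $S$ if the last run is positive. Call these points $z_1<\dots<z_k$. Between each negative run and the positive run that follows it choose any point, and call these points $r_1<\dots<r_{k-1}$.

The two lists interlace as in Lemma 1. With $r_0:=-\infty$ and $r_k:=\infty$, we have $g>0$ on $S\cap(r_{j-1},z_j)$ and $g<0$ on $S\cap(z_j,r_j)$. Take the weights of Lemma 1 and set

$$H(x):=\max_j\frac{m_j}{|x-z_j|},\qquad D(x):=\frac1{(b-a)H(x)}\qquad(x\in S).$$

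The maximum is attained at some $z_l$ ahead of $x$. Indeed, let $x\in(r_i,z_{i+1})$. If $i=0$, every $z_j$ is ahead of $x$. Otherwise (3) gives

$$\max_{j>i}\frac{m_j}{z_j-x}\ge\max_{j>i}\frac{m_j}{z_j-r_i}=\max_{j\le i}\frac{m_j}{r_i-z_j}\ge\max_{j\le i}\frac{m_j}{x-z_j}.$$

The case $x\in(z_i,r_i)$ is symmetric. Put $\zeta(x):=z_l$. Since some $m_j$ equals $1$, we have $D(x)\le1$. The first inequality in (4) holds because $m_l\le1$. The second holds because

$$H(y)\ge\frac{m_l}{|y-z_l|}=H(x)\,\frac{|x-z_l|}{|y-z_l|}.$$

Now regard $(D,\zeta)$ as a point of the compact space $\prod_{x\in U}([0,1]\times F_x)$. For each pair $x,y\in U$, the inequalities (4) define a closed subset of this space. We have shown that any finitely many of these subsets meet, so they all meet. Take a common point and extend $D$ by zero on $F$. Then (4) holds for all $y$.

Finally, (4) gives $D(y)-D(x)\le|y-x|/\operatorname{dist}(x,F)$ for $x,y\in U$. Hence $D$ is continuous on the relatively open set $U$, and so is Borel. ∎

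When it is measured by $D$, a step of (1) contracts at least as well as a step for a linear map. Moreover, the slope of that map does not depend on the length of the step.

**LEMMA 3.** *Suppose that $f$ is $L$-Lipschitz and $x\notin F$. There is a number $\lambda=\lambda(x)\in(0,K]$ such that*

$$|g(x)|\le(b-a)\,\lambda D(x)\qquad\text{and}\qquad D(x+tg(x))\le|1-t\lambda|\,D(x)\quad\text{for all } t\in[0,1]. \tag{5}$$

*Proof.* Put $\lambda:=g(x)/(\zeta(x)-x)$. This is positive because $\zeta(x)$ is ahead of $x$. It is at most $K$ because $g$ is $K$-Lipschitz and vanishes at $\zeta(x)$. Since $x+tg(x)-\zeta(x)=(1-t\lambda)(x-\zeta(x))$, both assertions follow from (4). ∎

For $0<p\le1$ write $\phi_p(\lambda):=\int|1-t\lambda|^p\,d\mu(t)$. By concavity,

$$\phi_p(\lambda)\le1-p\bar\mu\lambda\qquad\text{for } 0<\lambda\le1. \tag{6}$$

**PROPOSITION 4.** *Suppose that the steps have law $\mu$ and that, for some $p\in(0,1]$ and $c>0$,*

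$$\phi_p(\lambda)\le1-c\min\{\lambda,1\}\qquad\text{for } 0<\lambda\le K. \tag{7}$$

*Then for every $L$-Lipschitz $f$ and every $x_1$,*

$$\sum_{n=1}^\infty\mathbb E|g(x_n)|\le\frac{K^p}{c}\,(b-a).$$

*Proof.* We may take $b-a=1$, so that $|g|\le1$. Let $x\notin F$ and let $\lambda$ be as in Lemma 3. If $\lambda\le1$, then $\lambda D(x)^p\ge\lambda D(x)\ge|g(x)|$. If $\lambda>1$, then $D(x)^p\ge(|g(x)|/K)^p\ge K^{-p}|g(x)|$. Thus (5) and (7) give

$$\int D(x+tg(x))^p\,d\mu(t)\le D(x)^p-cK^{-p}|g(x)|.$$

This also holds for $x\in F$. It does not involve $\zeta$, whose measurability is therefore not needed. Since $t_n$ is independent of $x_n$,

$$cK^{-p}\,\mathbb E|g(x_n)|\le\mathbb ED(x_n)^p-\mathbb ED(x_{n+1})^p.$$

Sum over $n$ and use $0\le D\le1$. ∎

**LEMMA 5.** *Every $L$-stable law satisfies* (7) *for some $p\in(0,1]$ and $c>0$.*

*Proof.* For $u\ge0$, the quotient $(u^p-1)/p$ decreases to $\log u$ as $p$ decreases to $0$. Hence $(\phi_p(\lambda)-1)/p$ decreases to $\Lambda_\mu(\lambda)$. Each $\phi_p$ is continuous. The sets $\{\lambda\in[1,K]:\phi_p(\lambda)<1\}$ are therefore relatively open, they grow as $p$ decreases, and by (2) they cover $[1,K]$. By compactness, $\max_{[1,K]}\phi_p<1$ for some $p$. For $\lambda\le1$ use (6), noting that (2) forces $\bar\mu>0$. ∎

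**PROPOSITION 6.** *Suppose that the steps have a law $\mu$ that is not $L$-stable. There is an $L$-Lipschitz self-map of $[-1,1]$, with $0$ as its only fixed point, such that for almost every $x_1$ the probability that $x_n\to0$ is zero.*

*Proof.* Choose $\lambda\in(0,K]$ with $\Lambda_\mu(\lambda)\ge0$. Then $1/\lambda$ is not an atom of $\mu$. Choose $\varepsilon\in(0,\frac12)$ so that $1/(1+\varepsilon)$ is not an atom either, and put $\delta:=1/(2K)$. Let $f$ be the odd continuous function with slope $1-\lambda$ on $[0,\delta]$ and slope $-\varepsilon$ on $[\delta,1]$. It is $L$-Lipschitz, $|f|\le L\delta+\varepsilon<1$, and $g$ is strictly decreasing.

Almost surely, each map $x\mapsto x+t_ng(x)$ consists of three nonconstant affine pieces. In that event only countably many starting points ever reach $0$. By Fubini's theorem, for almost every $x_1$ the iterates are almost surely all nonzero.

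If such iterates tend to $0$, then $|x_{n+1}|=|1-t_n\lambda|\,|x_n|$ for large $n$. So the random walk $\sum_{k\le n}\log|1-t_k\lambda|$ tends to $-\infty$. Its increments are integrable and have nonnegative mean. If the mean is positive, the walk almost surely tends to $+\infty$. If the mean is zero, the walk is recurrent by the Chung–Fuchs theorem [3]. In both cases the event has probability zero. ∎

These results combine to give our main theorem.

**THEOREM 7.** *Let $L\ge1$ and let the steps have law $\mu$. The following are equivalent.*

(a) *The law $\mu$ is $L$-stable.*

(b) *There is a constant $C$, depending only on $\mu$ and $L$, such that*

$$\sum_{n=1}^\infty\mathbb E|f(x_n)-x_n|\le C(b-a)$$

*for every $L$-Lipschitz $f:[a,b]\to[a,b]$ and every $x_1$.*

(c) *For every $L$-Lipschitz $f:[a,b]\to[a,b]$ and every $x_1$, iteration* (1) *converges almost surely to a fixed point of $f$.*

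*Proof.* Lemma 5 and Proposition 4 show that (a) implies (b). Under (b), $\sum|g(x_n)|$ is almost surely finite. Then $\sum|x_{n+1}-x_n|$ is finite and $g$ vanishes at the limit, which gives (c). Proposition 6 shows that (c) implies (a). ∎

For a point mass at $t$, condition (a) reads $0<t<2/K$, which is the range stated by Hillam [9]. Lemma 3 also gives a short proof of the Lipschitz theorem of [2]. If $t\le2/K$ and $0<\lambda\le K$, then $|1-t\lambda|\le1-\lambda\min\{t,2/K-t\}$. So for prescribed steps $t_n\le2/K$, (5) yields

$$\sum_{n=1}^\infty\min\{t_n,\,2/K-t_n\}\,|g(x_n)|\le b-a. \tag{8}$$

In particular, if $t_n\le(2-\varepsilon)/K$ for all $n$, the orbit has length at most $2(b-a)/\varepsilon$. The proof in [2] uses nested intervals between changes of direction. Sipoş [18] extracted a rate of metastability from it.

The closest earlier work on random steps that we know is that of Altschuler and Parrilo [1]. They show that independent steps whose reciprocals have an arcsine law accelerate gradient descent on separable, smooth, strongly convex functions. This extends results for quadratics in [10, 15]. We have taken from [1] the observation that $\lambda$ may vary with $x_n$, since it is determined before $t_n$ is drawn. In their setting there is one minimizer, and the distance to it does the work of $D$. Random steps for nonexpansive maps of Hilbert space are treated in [4].

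The new ingredient here is Proposition 2, which removes every hypothesis on $F$ and on the sign changes of $g$. In the language of optimal transport [7], $\log D$ is concave off $F$ with respect to the cost $\log|x-z|$, and Lemma 1 arranges that each point is sent in the direction of $g$.

## 2. NEGATIVE RESULTS FOR PRESCRIBED STEPS

Call a nonrandom sequence $\{t_n\}$ in $[0,1]$ *$L$-universal* if (1) converges to a fixed point for every $L$-Lipschitz $f$ and every $x_1$. Such a sequence can exceed $2/K$ infinitely often, but not by much. For $L>1$ put

$$\tau(L):=\frac{3L-1}{L^2-1}.$$

Then $\tau(L)>2/K$, and $\tau(L)\le1$ exactly when $L\ge3$.

**PROPOSITION 8.** *Let $L\ge3$. There is an $L$-Lipschitz self-map of $[-L,L]$ with the following property. Whenever $t_n\ge\tau(L)$ for infinitely many $n$, iteration* (1) *diverges from some starting point.*

*Proof.* Put $R:=2L/(L-1)$, so that $1<R\le L$. Let $f$ be the odd function given by

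$$f(x):=\begin{cases}-Lx,&0\le x\le1,\\ L(x-2),&1\le x\le R,\\ x,&R\le x\le L.\end{cases}$$

Write $T_n(x):=x+t_ng(x)$, $J:=[-R,R]$, $J_+:=[1,R]$ and $J_-:=[-R,-1]$. Each $T_n$ fixes $\pm R$, so $T_n(J)\supset J$. If $t_n\ge\tau(L)$, then $T_n(1)=1-Kt_n\le-R$, so both $T_n(J_+)$ and $T_n(J_-)$ contain $J$.

Let $I_n:=J$ when $t_n<\tau(L)$. At the remaining indices let $I_n$ be $J_+$ and $J_-$ alternately. Then $T_n(I_n)\supset I_{n+1}$ for all $n$. The compact sets

$$\{x_1: x_n\in I_n\text{ for all } n\le N\}$$

are therefore nonempty and nested. An orbit starting in their intersection visits both $J_+$ and $J_-$ infinitely often. ∎

Steps shorter than $\tau(L)$ do no harm if enough short steps separate them. We use Coppel's theorem [5]: if a continuous self-map of a compact interval has no point of least period two, then all its orbits converge.

**PROPOSITION 9.** *Let $L>1$, $0<t\le1$ and $t<\tau(L)$. For all large $m$, the periodic sequence in which one step $t$ is followed by $m$ steps $1/K$ is $L$-universal.*

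*Proof.* Put $\kappa:=(L-1)/K$, $h:=Kt$ and $\beta:=\sum_{i=1}^m(1+\kappa)^{-i}$. Since $K\tau(L)=2+1/\kappa$, we have $h<2+\beta$ for all large $m$.

Let $f$ be $L$-Lipschitz. The difference quotients of $G:=g/K$ lie in $[-1,\kappa]$. Hence $T(x):=x+G(x)$ is nondecreasing, and

$$G(T(x))=\theta(x)G(x)\qquad\text{with } 0\le\theta(x)\le1+\kappa. \tag{9}$$

One period of the iteration sends $x$ to $\Phi(x):=T^m(w)$, where $w:=x+hG(x)$.

First, $\Phi(x)-x$ has the sign of $G(x)$. This is clear if $G(x)=0$, and by symmetry we may suppose that $G(x)>0$. If $G(w)\ge0$, then (9) gives $\Phi(x)\ge w>x$. If $G(w)<0$, there is a fixed point $z\in(x,w)$, and $\Phi(x)\ge T^m(z)=z>x$.

Next suppose that $x<y$, $\Phi(x)=y$ and $\Phi(y)=x$. Then $G(x)>0>G(y)$. By (9), $G(T^{m-i}(w))\le(1+\kappa)^{-i}G(y)$ for $1\le i\le m$. Summing gives $y-w\le\beta G(y)$, and so

$$y-x\le hG(x)+\beta G(y).$$

Symmetrically, $y-x\le-hG(y)-\beta G(x)$. Adding the two inequalities gives

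$$2(y-x)\le(h-\beta)\,(G(x)-G(y))<2\,(G(x)-G(y))\le2(y-x),$$

which is impossible.

By Coppel's theorem, each orbit of $\Phi$ converges to a fixed point of $\Phi$. By the first step, this is a fixed point of $f$. The intermediate iterates have the same limit by continuity. ∎

**THEOREM 10.** (a) *For $L>1$, the supremum of $\limsup t_n$ over all $L$-universal sequences is $\min\{1,\tau(L)\}$.*

(b) *A nonrandom sequence $\{t_n\}$ in $[0,1]$ makes* (1) *converge for every continuous $f$ and every $x_1$ if and only if $t_n\to0$.*

*Proof.* Part (a) follows from Propositions 8 and 9. In (b), sufficiency is [2, Proposition 3]. Necessity follows from Proposition 8, since $\tau(L)\to0$ as $L\to\infty$. ∎

Sufficiency in (b) goes back to Franks and Marzec [6] and Rhoades [16]. It is remarked in [2] that $\liminf t_n=0$ is not enough. The covering argument in Proposition 8 is a standard device of interval dynamics [12]. Periodic schedules with occasional long steps are used for convex minimization by Grimmer [8]. The obstruction in Proposition 8 comes from the outer fixed points $\pm R$, near which an orbit can wait for the next long step.

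## 3. EXTREMAL LAWS

For $L>1$, let $M(L)$ be the supremum of $\bar\mu$ over all $L$-stable laws. Theorem 7 turns the computation of $M(L)$ into a problem about logarithmic potentials. We solve it by the usual method of exhibiting a measure and a dual measure (see [17]). The answer involves the equations

$$M^{-2}=1+L(1-y^2),\qquad y\operatorname{artanh}y=\frac{\operatorname{artanh}M}{M}. \tag{10}$$

**LEMMA 11.** *Let $L>1$. Then* (10) *has a solution $(M,y)\in(0,1)^2$. For any such solution put $w:=1/K$ and $v:=w/M^2$. Then $w<v<1$, and*

$$\mu^*:=My\,\delta_1+\frac{M}{\pi t(1-t)}\sqrt{\frac{v-t}{t-w}}\;\mathbf 1_{(w,v)}(t)\,dt$$

*is a probability measure with mean $M$. Moreover $\Lambda_{\mu^*}\le0$ on $(0,K]$, with equality on $[1/v,K]$.*

*Proof.* For the moment let $v\in(w,1)$ be arbitrary, and put

$$M:=\sqrt{w/v},\qquad y:=\sqrt{(1-v)/(1-w)}.$$

These pairs are exactly the solutions in $(0,1)^2$ of the first equation in (10). Let $Q(u):=\sqrt{(u-v)/(u-w)}$ be the branch off $[w,v]$ with $Q(\infty)=1$. Then $Q(0)=1/M$ and $Q(1)=y$. We have

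$$\int\frac{d\mu^*(t)}{u-t}=\frac1u+\frac{MQ(u)}{u(u-1)}. \tag{11}$$

Indeed, the right side is regular at $0$, has residue $My$ at $1$, and vanishes at infinity. Also $Q(t\pm i0)=\pm i\sqrt{(v-t)/(t-w)}$ for $w<t<v$. So (11) follows from Cauchy's formula. The expansion $u^{-1}+Mu^{-2}+\cdots$ of (11) at infinity shows that $\mu^*$ has mass $1$ and mean $M$.

For $u\ge w$ put

$$P(u):=\Lambda_{\mu^*}(1/u)=\int\log|u-t|\,d\mu^*(t)-\log u.$$

This is continuous except at $u=1$, where it is $-\infty$, and it tends to $0$ at infinity. The last term of (11) has purely imaginary boundary values on $(w,v)$, so $P$ is constant on $[w,v]$. For $u>v$ with $u\ne1$ we have $P'(u)=MQ(u)/(u(u-1))$. Thus $P$ decreases on $(v,1)$, and it is increasing and negative on $(1,\infty)$. It remains to show that $P(v)=0$ is equivalent to the second equation in (10), and that this occurs for some $v$.

For $u>v$ put $q:=Q(u)\in(0,1)$. Then $(u-1)/u=L(q^2-y^2)/(M^{-2}-q^2)$, and so

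$$dP=Mq\;d\log\left|\frac{u-1}{u}\right|=\left(\frac{2My^2}{q^2-y^2}+\frac{2M}{1-M^2q^2}\right)dq.$$

Hence

$$P(u)=P(v)+My\log\left|\frac{q-y}{q+y}\right|+\log\frac{1+Mq}{1-Mq}.$$

The constant is the same on both sides of $u=1$, because $P(u)-My\log|u-1|$ is continuous there. Letting $u\to\infty$ gives

$$P(v)=2\,(My\operatorname{artanh}y-\operatorname{artanh}M).$$

As $v\to1$, this tends to $-2\operatorname{artanh}\sqrt w<0$. As $v\to w$, we have $M,y\to1$ and $(1-M)/(1-y)\to L$, so it tends to $\log L>0$. It therefore vanishes for some $v$. ∎

**LEMMA 12.** *With $M$ as in Lemma* 11, *every $L$-stable law has $\bar\mu<M$.*

*Proof.* Define $\gamma$ by

$$\int_v^1\frac{\gamma-t}{\sqrt{(t-v)(t-w)}}\,dt=0. \tag{12}$$

Then $v<\gamma<1$. Consider the positive measure $\rho$ and the function $W$ given by

$$d\rho(u):=\frac{(\gamma-u)\,du}{\pi\sqrt{(v-u)(u-w)}}\quad(w<u<v),\qquad W(t):=\int\log\left|1-\frac tu\right|d\rho(u)-t.$$

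The function $W$ is continuous. The arcsine law on $[w,v]$ has Cauchy transform $1/\sqrt{(t-v)(t-w)}$, where the root behaves like $t$ at infinity. Writing $\gamma-u=(\gamma-t)+(t-u)$, we find that

$$W'(t)=\frac{\gamma-t}{\sqrt{(t-v)(t-w)}}\qquad\text{for } t\notin[w,v],$$

and that $W$ is constant on $[w,v]$. The root is negative for $t<w$, so $W$ decreases on $[0,w]$. It increases on $[v,\gamma]$ and decreases on $[\gamma,1]$, and $W(1)=W(v)$ by (12).

Thus $W$ attains its minimum over $[0,1]$ at every point of the support of $\mu^*$, and $\int W\,d\mu\ge\int W\,d\mu^*$. Since $\log|1-t/u|$ is bounded above, Fubini's theorem turns this into

$$\int\Lambda_\mu(1/u)\,d\rho(u)-\bar\mu\ \ge\ \int\Lambda_{\mu^*}(1/u)\,d\rho(u)-M=-M.$$

The integral on the left is negative by (2). ∎

**THEOREM 13.** *For $L>1$, the equations* (10) *have exactly one solution $(M,y)$ in $(0,1)^2$, and $M(L)=M$. The supremum $M(L)$ is not attained. If $y_0=0.8335\ldots$ is the root in $(0,1)$ of $y\operatorname{artanh}y=1$, then*

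$$\lim_{L\to\infty}\sqrt L\,M(L)=(1-y_0^2)^{-1/2}=1.810\ldots.$$

*Proof.* Take any solution of (10). For $0<\varepsilon<1$, the law $(1-\varepsilon)\mu^*+\varepsilon\delta_{1/K}$ is $L$-stable by Lemma 11, and its mean tends to $M$ as $\varepsilon\to0$. With Lemma 12, this shows that $M=M(L)$ and that the supremum is not attained. It also proves uniqueness.

By its definition, $M(L)$ is nonincreasing. So for $L\ge2$, the second equation in (10) keeps $y$ away from $1$. The first equation then gives $M\to0$ as $L\to\infty$. Hence $y\to y_0$, and the first equation gives the limit. ∎

Long random steps also make the iteration faster. Define the *cost* of a step sequence, or of a law, to be the supremum of $\sum_n\mathbb E|f(x_n)-x_n|$ over all $L$-Lipschitz $f:[0,1]\to[0,1]$ and all $x_1$. If the cost is $C$, then the expected number of iterates with $|f(x_n)-x_n|>\varepsilon$ is at most $C/\varepsilon$.

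To obtain a small cost we make $\phi_p$ constant on $[1,K]$. This parallels the use in [1] of the arcsine law, whose logarithmic potential is constant. The equilibrium measure needed here is due to Pólya and Szegő [14], and we include the verification.

**LEMMA 14.** *For each $p\in(0,1)$ there is a law on $[1/K,1]$ that satisfies* (7) *with $c=pK^{-(1+p)/2}$.*

*Proof.* Put $\alpha:=(1-p)/2$. Let $\nu$ be the probability measure on $[1,K]$ with density proportional to $[(s-1)(K-s)]^{\alpha-1}$, and put $N:=\int s^p\,d\nu(s)\le K^p$. Let $\mu$ be the law of $t=1/s$ when $s$ has law $N^{-1}s^p\,d\nu(s)$. Then

$$\phi_p(\lambda)=\frac1N\int|s-\lambda|^p\,d\nu(s),\qquad\bar\mu=\frac1N\int s^{p-1}\,d\nu(s).$$

We use Euler's integral

$$\int_0^1u^{\alpha-1}(1-u)^{\beta-1}(1-xu)^{-\alpha-\beta}\,du=B(\alpha,\beta)(1-x)^{-\alpha}\qquad(\beta>0,\ x<1). \tag{13}$$

With $\beta=\alpha$ and $x=-L$, it gives $\int s^{p-1}\,d\nu=K^{-\alpha}$. Hence $\bar\mu\ge K^{-(1+p)/2}$.

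With $\beta=p$, so that $\alpha+\beta=1-\alpha$, it gives

$$\int_0^x(x-\sigma)^{p-1}[\sigma(1-\sigma)]^{\alpha-1}\,d\sigma=B(\alpha,p)\,[x(1-x)]^{-\alpha}\qquad(0<x<1).$$

The right side is unchanged when $x$ is replaced by $1-x$. So the integral of $(\sigma-x)^{p-1}[\sigma(1-\sigma)]^{\alpha-1}$ over $(x,1)$ has the same value. The absolutely continuous function

$$x\mapsto\int_0^1|x-\sigma|^p[\sigma(1-\sigma)]^{\alpha-1}\,d\sigma$$

therefore has derivative zero on $(0,1)$. Thus $\phi_p$ is constant on $[1,K]$, and (7) follows from (6). ∎

**THEOREM 15.** *Let $L\ge3$.*

(a) *Every nonrandom step sequence has cost at least $(L^2-1)/(3L-1)$. The constant step $1/(L+1)$ has cost at most $L+1$.*

(b) *Every law has cost at least $1/M(L)$. Some law has cost at most $\frac{3e}{2}\sqrt{L+1}\,\log(L+1)$.*

*Proof.* (a) A sequence of finite cost is $L$-universal. By Proposition 8, there is an $n_0$ such that $t_n<\tau(L)$ for $n>n_0$. Take $f(x):=\min\{x+\varepsilon,1\}$ and $x_1:=0$. The iterates tend to the only fixed point, which is $1$. Hence

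$$1=\sum t_ng(x_n)\le n_0\varepsilon+\tau(L)\sum g(x_n).$$

Letting $\varepsilon\to0$ gives the lower bound. The upper bound follows from (8).

(b) A law of finite cost is $L$-stable by Theorem 7. For $f:=1$ and $x_1:=0$ we have

$$\sum_{n\ge1}\mathbb E\,g(x_n)=\sum_{n\ge1}(1-\bar\mu)^{n-1}=1/\bar\mu>1/M(L).$$

For the upper bound, Proposition 4 shows that the law of Lemma 14 has cost at most $p^{-1}K^{(1+3p)/2}$. Take $p:=2/(3\log K)$. ∎

Thus the least cost has order $L$ for prescribed steps. For independent, identically distributed steps its order lies between $\sqrt L$ and $\sqrt L\log L$. We have not determined the order within that range.

**EXAMPLE 16.** (a) Let the steps be uniformly distributed on $[0,1]$. Then

$$\lambda\Lambda_\mu(\lambda)=(\lambda-1)\log|\lambda-1|-\lambda.$$

The law is $L$-stable exactly when $L\log L<L+1$, that is, when $L<3.591\ldots$.

(b) Let a fair coin choose between the Picard step $1$ and the step $1/K$. Then

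$$\Lambda_\mu(\lambda)=\tfrac12\log|(1-\lambda)(1-\lambda/K)|.$$

The law is $L$-stable exactly when $L^2<4K$, that is, when $L<2+2\sqrt2$. For $3\le L<2+2\sqrt2$, each $L$-Lipschitz $f$ and each $x_1$ give almost sure convergence. Yet by Proposition 8, almost no realization of the steps is $L$-universal. The bad starting point depends on the realization.

(c) Let $L:=10$. A constant step that succeeds for all $f$ must be less than $2/11\approx0.182$. The terms of an $L$-universal sequence must eventually be less than $29/99\approx0.293$. An $L$-stable law can have mean arbitrarily close to $M(10)\approx0.527$.

Theorem 7 does not extend to the plane. For each $L>1$, [2, Proposition 8(a)] provides an $L$-Lipschitz self-map of the disk for which the iteration diverges from every nonzero starting point whenever $\sum t_n=\infty$. Drawing the steps at random cannot repair this.
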